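# Incremental hierarchical clustering to minimize the sum of cluster diameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a clustering with a small sum of diameters, or of radii, can be incremental and hierarchical at once. Points of a metric space arrive one by one. For every $k$ we keep a partition into at most $k$ clusters. The partitions must be nested, and none of them may ever separate two points that it has joined. We give a deterministic algorithm whose $k$th partition is always within a factor $O(\sqrt{\log 2k})$ of optimal. This order of growth cannot be improved, even by a randomized algorithm that knows the input in advance. If level $k$ may use $(1+\varepsilon)k$ clusters, for a given $0<\varepsilon\le 1$, the best ratio is $\Theta(\sqrt{\log(2/\varepsilon)})$. If a bound $D\ge 1$ on the doubling dimension is given, the best ratio is $\Theta(\sqrt D)$ without extra clusters. The algorithm stores all the points, and takes time polynomial in their number and in the logarithm of their aspect ratio.

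## 1. Introduction

Two kinds of consistency are commonly required of a clustering. A *hierarchical* clustering is consistent in the number of clusters: when $k$ decreases, clusters only merge. Hierarchies that are within a constant factor of optimal at every level exist for $k$-center [1,7], $k$-median [14] and other objectives [13]. An *incremental* clustering [5] is consistent in time: when a point arrives, the old clusters only merge. A classification of a growing collection needs both properties. For $k$-center, both can be had at a constant ratio by using nested nets in which an insertion changes no earlier parent, as in [3,15].

We consider the sum of cluster diameters and the closely related sum of radii. Following work of Doddi et al. [8], Charikar and Panigrahy [6] gave the first constant factor approximation. The factor for radii was reduced to $3+\varepsilon$ by Buchem et al. [4], and recently to $1+\varepsilon$ by Grandoni et al. [10]. For a fixed point set, the doubling framework of [13] gives a constant factor hierarchy, because superimposing two partitions at most adds their costs. For a fixed $k$, the incremental algorithm of [6] keeps $4k$ clusters whose sum of radii is within a factor 160 of the optimum for $k$ clusters. There are also online algorithms that pay an opening cost and never merge [9], and dynamic algorithms that may recluster freely [2]. To our knowledge, the two consistency requirements have not been studied together for this objective.

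We determine the price of imposing both. In Section 2 we show that it is unbounded: on some inputs every incremental hierarchy has a level $k$ with ratio $\Omega(\sqrt{\log k})$, where $k$ is arbitrarily large. The inputs are ultrametrics known in advance, so the obstruction is neither computational nor due to ignorance of the future. In Sections 3–5 we give an online algorithm with the matching ratio $O(\sqrt{\log 2k})$ in every metric space. With a different setting of its parameters, it has the optimal ratio $\Theta(\sqrt{\log(2/\varepsilon)})$ when level $k$ may use $(1+\varepsilon)k$ clusters, and the optimal ratio $\Theta(\sqrt D)$ when the doubling dimension is known to be at most $D$. In particular, a constant bicriteria guarantee, obtained in [6] for one value of $k$, holds for all $k$ at once in a single hierarchy, although we give up the small storage of that algorithm. Our lower bound uses many levels, so it does not bear on the question in [6] about a single level without extra clusters.

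The algorithm builds on several known ideas. Charging a fixed price per cluster, bounding the radii, and pruning tight balls come from [6]. Dual solutions are grown online in [6,9]. Connected components of tight balls are used as clusters in [4]. Our phases follow the rent-or-buy principle [12].

### 1.1. Preliminaries

Let $p_1,p_2,\dots$ be distinct points of a metric space, and let $P_t=\{p_1,\dots,p_t\}$. Logarithms are to base 2.

**Definition 1.1** (sum-diameters)**.** For a partition $Q$, let $|Q|$ be its number of clusters and $\mathrm{cost}(Q)$ the sum of their diameters. $\mathrm{Opt}(t,k)$ is the least cost of a partition of $P_t$ into at most $k$ clusters.

The radius of a cluster about any of its points lies between half its diameter and its diameter. All our bounds therefore hold for the sum of radii, up to a factor of 2.

**Definition 1.2** (incremental hierarchy)**.** An incremental hierarchy with slack $\varepsilon\ge0$ consists of partitions $C(t,k)$ of $P_t$, for $t,k\ge 1$, such that

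1. $|C(t,k)|\le(1+\varepsilon)k$, and
2. if $s\le t$ and $k'\ge k$, every cluster of $C(s,k')$ lies in a cluster of $C(t,k)$.

Its ratio at $(t,k)$ is $\mathrm{cost}(C(t,k))/\mathrm{Opt}(t,k)$. An online algorithm must compute $C(t,\cdot)$ from $P_t$ alone.

For a partition $R$ and a family $F$ of sets, $R\vee F$ is the finest partition in which every member of $R$ and of $F$ lies within a cluster. When $R$ consists of the singletons of $P_t$ we write $\Pi_t(F)$, dropping $t$ if only the cost matters.

**Lemma 1.1.** *Suppose each member of $F$ is assigned to one of the sets $U_1,\dots,U_m$ that contains it, and members assigned to the same set lie in the same cluster of $\Pi(F)$. Then $\mathrm{cost}(\Pi(F))\le\sum_j\operatorname{diam}U_j$.*

**Proof.** Shrink each $U_j$ to the union of the members assigned to it. A cluster with more than one point is then a union of sets $U_j$ whose intersection graph is connected. Apply the triangle inequality along a simple path of this graph. □

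The *cover cost* $h(F)$ is the least value of $\sum_j\operatorname{diam}U_j$ over lists of sets such that every member of $F$ lies in some $U_j$. It is monotone and subadditive in $F$, and $h(F)\le\mathrm{cost}(R\vee F)$ for every $R$.

## 2. A lower bound

Fix integers $m,N\ge1$ and put $W=N2^m+m$. The input consists of groups $Y,X_1,\dots,X_m$, which arrive in this order, with
$$|Y|=W+1,\qquad |X_j|=N2^{j-1}+1.$$
Distances are $1$ within each $X_j$, $\sqrt m$ within $Y$, and $m$ between groups. This is an ultrametric on at most $N2^{m+2}$ points. Let $t_j$ be the time at which $X_j$ is complete, and set
$$k_j=t_j-N2^{j-1}\quad(1\le j\le m),\qquad k_0=t_m-W.$$
Then $N2^{m-1}\le k_0\le W<k_j<N2^{m+2}$. Merging only $X_j$ gives $\mathrm{Opt}(t_j,k_j)\le1$. Merging only $Y$ gives $\mathrm{Opt}(t_m,k_0)\le\sqrt m$.

Call $j$ *cheap* if $\mathrm{cost}(C(t_j,k_j))<\sqrt m$.

**Lemma 2.1.** *If the slack is $\varepsilon\le2^{-m-2}$, then $\mathrm{cost}(C(t_m,k_0))$ is at least the number of cheap indices.*

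**Proof.** Let $j$ be cheap. Every cluster of $C(t_j,k_j)$ with more than one point lies within a group $X_i$. If no such cluster lay within $X_j$, the number of clusters would be at least
$$t_j-\sum_{i<j}N2^{i-1}=k_j+N>(1+\varepsilon)k_j.$$
So two points of $X_j$ are together in $C(t_j,k_j)$, and hence in $C(t_m,k_0)$. If some cluster of $C(t_m,k_0)$ meets two groups, the cost is at least $m$. Otherwise each cheap index contributes its own cluster of diameter 1. □

**Theorem 2.1.** *On this input, every randomized incremental hierarchy with slack at most $2^{-m-2}$ has expected ratio at least $\sqrt m/2$ at some $(t,k)$ with $N2^{m-1}\le k<N2^{m+2}$.*

**Proof.** Let $\varphi$ be the largest expected ratio at the $m+1$ pairs above. By Markov's inequality, each $j$ is cheap with probability at least $1-\varphi/\sqrt m$. Lemma 2.1 gives $\varphi\sqrt m\ge m(1-\varphi/\sqrt m)$. □

Taking $N=1$ gives the bound $\Omega(\sqrt{\log k})$. This input has doubling dimension at most $m+2$, so it also gives $\Omega(\sqrt D)$. Ultrametrics embed isometrically in Euclidean space, so by [11] the bound $\Omega(\sqrt d)$ holds in $\mathbb R^d$. For $\varepsilon\le 1/8$, taking $m=\lfloor\log(1/\varepsilon)\rfloor-2$ gives $\Omega(\sqrt{\log(1/\varepsilon)})$, at levels that are as large as we please.

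## 3. An incremental primal–dual procedure

Let $B(x,r)$ be the set of points within distance $r$ of $x$. By a *ball* we mean a set $E$ together with a center $x\in E$ and a radius $r(E)$ such that $E\subseteq B(x,r(E))$. A ball does not grow when more points arrive. For a family $A$ of balls, $r(A)$ is the sum of the radii.

The following procedure reads a sequence of nonempty sets $I_1,I_2,\dots$, called items. It has a *price* $z\ge0$ and a *cap* $\gamma$. Either the items are single points or $\gamma=\infty$.

**Procedure GROW.** For $j=1,2,\dots$:

1. Pick $x\in I_j$. Let $w(r)$ be the sum of $\alpha_l$ over all $l<j$ with $I_l\subseteq B(x,r)$.
2. Among the $r\le\gamma$ with $I_j\subseteq B(x,r)$, take the smallest minimizer of $r+z-w(r)$.
3. Set $\alpha_j=\max\{0,\,r+z-w(r)\}$.
4. Output the union of the items $I_l\subseteq B(x,r)$ with $l\le j$, as a ball with center $x$ and radius $r$.

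Write $\alpha(U)$ for the total dual value of the items read so far that lie in $U$.

**Lemma 3.1.** *At all times,*
$$\alpha(U)\le\operatorname{diam}U+z\quad\text{for every set }U\text{ of diameter at most }\gamma,\tag{1}$$
$$\alpha(E)\ge r(E)+z\quad\text{for every ball }E\text{ output so far}.\tag{2}$$

**Proof.** Step 3 gives (2). For (1), let $I_j$ be the last item in $U$ with $\alpha_j>0$; if there is none, we are done. The radius $r=\operatorname{diam}U$ was allowed for $I_j$ in step 2. Hence $\alpha(U)\le\alpha_j+w(r)\le r+z$. □

The next lemma is a version of the pruning step of [6], taken relative to a given partition.

**Lemma 3.2.** *Let $R$ be a partition of $P_t$ and $F$ a family of balls in $P_t$. There is a subfamily $A\subseteq F$ such that no cluster of $R$ meets two balls of $A$, every cluster meeting a ball $E\in A$ has diameter less than $r(E)$, and*
$$\mathrm{cost}(R\vee F)\le5\,\mathrm{cost}(R)+8r(A).$$

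**Proof.** For $S\in R$, let $U_S$ be the set of points within distance $2\operatorname{diam}S$ of $S$. Its diameter is at most $5\operatorname{diam}S$. Assign $S$ to $U_S$. If a ball $E$ meets some $S$ with $\operatorname{diam}S\ge r(E)$, assign $E$ to $U_S$ as well.

Scan the other balls by nonincreasing radius. Put a ball in $A$ unless some cluster meets both it and a ball already in $A$. Suppose $E'$ is rejected because of $E\in A$ with center $x$. Then every point of $E'$ is within distance $2r(E')+r(E')+r(E)\le4r(E)$ of $x$. Assign $E$ and all such $E'$ to $B(x,4r(E))$, and apply Lemma 1.1. □

A *run* is an execution of GROW on $\{p_1\},\{p_2\},\dots$ with a positive price. The price of a ball is that of the run that output it. If a run has output the family $G$ by time $s$, its *clusters* at that time are those of $\Pi_s(G)$. If there are $K$ of them, its *surplus* is $\sigma=\alpha(P_s)-zK$.

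**Lemma 3.3.** *We have $\sigma\ge0$, every ball of $G$ has radius at most $\sigma$, and $\mathrm{cost}(\Pi_s(G))\le8\sigma$. If $t\ge s$ and $Q$ is a partition of $P_t$ with all diameters at most $\gamma$, then*
$$\sigma+zK=\alpha(P_s)\le\mathrm{cost}(Q)+z|Q|.\tag{3}$$

**Proof.** Every cluster of the run contains a ball. So (2) gives $\alpha(P_s)\ge r(A)+zK$ for every disjoint subfamily $A\subseteq G$. This proves the first two claims. The third follows from Lemma 3.2, with $R$ the partition into singletons. Summing (1) over $Q$ gives (3). □

We will need to bound balls from many different runs together, without paying for each run separately.

**Lemma 3.4.** *Let $F$ be a family of balls in $P_t$ of price at most $\theta$, from runs with arbitrary caps. Let $R$ be a partition of $P_t$.*

(a) *$h(F)\le13\,\mathrm{cost}(R)+8\theta|R|$.*

(b) *Suppose the radii in $F$ are at most $\Gamma/4$ and the diameters in $R$ are at most $\Gamma$. Suppose also that every partition $Q$ of $P_t$ with diameters at most $\Gamma$ satisfies*
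$$4\theta(|R|-|Q|)\le\mathrm{cost}(Q)+\Delta.\tag{4}$$
*Then $h(F)\le25\,\mathrm{cost}(R)+4\Delta$.*

**Proof.** Take $A$ from Lemma 3.2, so that $h(F)\le5\,\mathrm{cost}(R)+8r(A)$. Let $Q=R\vee A$. Consider $E\in A$, of price $z$. The clusters $S\in R$ that meet $E$ have diameter less than $r(E)$, and so less than the cap of its run. By (1) and (2),
$$r(E)+z\le\sum_{S\in R:\,S\cap E\ne\emptyset}(\operatorname{diam}S+z).$$
No cluster occurs for two balls of $A$. Summing over $A$,
$$r(A)\le\mathrm{cost}(R)+\theta(|R|-|Q|).\tag{5}$$
This proves (a).

Each new cluster of $Q$ is the union of the clusters of $R$ that meet one ball $E\in A$. Under the hypotheses of (b), its diameter is at most $4r(E)\le\Gamma$. Also, $\mathrm{cost}(Q)\le\mathrm{cost}(R)+2r(A)$ by Lemma 1.1. From (4) and (5),
$$r(A)\le\mathrm{cost}(R)+\tfrac14\bigl(\mathrm{cost}(R)+2r(A)+\Delta\bigr).$$
Hence $r(A)\le\frac52\mathrm{cost}(R)+\frac12\Delta$, which proves (b). □

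A small cover cost does not make $\Pi(F)$ cheap, since many disjoint members of $F$ may lie in one small set. A second use of GROW repairs this. Apply it to the members of $F$, in a fixed order, with $z=0$ and $\gamma=\infty$. Let $F^*$ be the output and $\hat h(F)$ the total dual value. Every member of $F$ lies in a ball of $F^*$.

**Lemma 3.5.** *We have $\hat h(F)\le h(F)\le\mathrm{cost}(\Pi(F^*))\le8\hat h(F)$. Moreover, for any subfamilies $F_1,\dots,F_m\subseteq F$,*
$$\mathrm{cost}\bigl(\Pi(F^*\cup F_1^*\cup\dots\cup F_m^*)\bigr)\le104\,h(F).$$

**Proof.** The first inequality follows from (1), and the second from the definition of $h$. For the third, apply Lemma 3.2 to the singletons and $F^*$, and then (2) to the resulting disjoint balls.

Now let $R=\Pi(F^*)$ and consider $E\in F_j^*$. Each member of $F_j$ inside $E$ lies in a cluster of $R$ that meets $E$. By (1) and (2) for the execution on $F_j$, the radius $r(E)$ is at most the total diameter of these clusters. So the subfamily $A$ given by Lemma 3.2 for $R$ and $\bigcup_jF_j^*$ has $r(A)\le\mathrm{cost}(R)$. The cost in question is thus at most $13\,\mathrm{cost}(R)\le104\,h(F)$. □

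## 4. The algorithm for one scale

Fix a *scale* $\rho$. Scales and the prices of runs are integer powers of 2. At each time we produce a list of families of balls, called *offers*. Every level whose optimum is close to $\rho$ will select one of them.

The lower bound shows the choice that we face. We can keep making merges of cost about $\rho$, all of which the coarser levels inherit. Or we can make one larger merge that may render them unnecessary. The algorithm makes the small merges until their cover cost exceeds a budget, and only then looks for a large one.

### 4.1. Algorithm details

There is a parameter $c\in\{1,2,\dots,\infty\}$. Time is divided into phases, and we put $c_i=\min\{i,c\}$. A *short run* has cap $64\rho$. A *long run* of phase $i$ has cap $256c_i\rho$. All runs start from $p_1$.

A run is *saturated* from the first time its surplus is at least $8\rho$. Its *stem* consists of the balls output up to and including that time, or of all its balls so far if it is unsaturated. By Lemma 3.3, an unsaturated run has radii less than $8\rho$, and its partition costs less than $64\rho$. Adding one ball, the stem of a run with cap $\gamma$ satisfies
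$$h(\text{stem})\le64\rho+2\gamma.\tag{6}$$

The algorithm keeps a price $z$ and a family $Z$. Let $G_y(s)$ be the output of the short run of price $y$ by time $s$. The offers at time $s$ are

- the family $G_y(s)$, with price $y$, for every $y<z$, and
- the *top offer* $Z\cup G_{z/2}(s)$, with price $z$.

The clusters of an offer $F$ are those of $\Pi_s(F)$. One-point balls join nothing, and we omit them from the offers. If $\delta$ is the least distance in $P_s$, a run of price $y\le\delta/s$ sets every dual variable to $y$, outputs only one-point balls, and has surplus 0. So only finitely many prices matter.

At time 1, phase 1 begins with $z=4\rho$ and $Z=\Phi=\emptyset$. The family $\Phi$ collects the balls offered in the current phase. Each later point is handled as follows.

**Procedure UPDATE-SCALE**

1. If some short run of price less than $z$ is saturated, take the one of least price. Set $z$ to its price and $Z$ to its stem.
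2. Add to $\Phi$ the balls of the offers determined by $z$ and $Z$.
3. If $\hat h(\Phi)>2500c_i\rho$, where $i$ is the current phase:
   - (a) Begin phase $i+1$.
   - (b) Perform step 1 with the long runs of the new phase in place of the short runs.
   - (c) Reset $\Phi$ to the balls of the offers determined by $z$ and $Z$.
4. Make the offers determined by $z$ and $Z$.

The price $z$ never increases. After step 1, and again after step 3, every short run of price less than $z$ is unsaturated. The *starting price* $z_i$ of phase $i$ is the value of $z$ when the phase makes its first offers. Every ball offered in the phase has price at most $z_i$. At the start of the phase, $Z$ is empty or is a stem with cap at most $256c_i\rho$. By (6), this initial family has cover cost at most $576c_i\rho$.

### 4.2. Analysis

We first show that the top offer needs no extra clusters.

**Lemma 4.1.** *If $Q$ is a partition of $P_s$ of cost at most $\rho$, the top offer at time $s$ has at most $|Q|$ clusters.*

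**Proof.** Let $R=\Pi_s(G_{z/2}(s))$, and let $\sigma$ be the surplus of this run. By (3),
$$z(|R|-|Q|)\le2(\rho-\sigma).$$
If $\sigma\ge\rho$ or $z=4\rho$, this gives $|R|\le|Q|$ and we are done.

Otherwise $\mathrm{cost}(R)\le8\sigma<8\rho$, and $Z$ is the stem of a run of price $z$ that became saturated at some time $\tau\le s$. Let $\beta$ be its dual solution at time $\tau$. Consider a cluster $X$ of $R\vee Z$ that contains $m_X$ clusters of $R$ and $n_X$ clusters of $\Pi_\tau(Z)$. Then
$$\beta(X)-zn_X\le\sum_{S\in R:\,S\subseteq X}\operatorname{diam}S+z(m_X-1).$$
This follows from (1) if $n_X\ge1$, and the left side is zero if $n_X=0$. The left sides add up to the surplus at time $\tau$, which is at least $8\rho$. Therefore
$$z(|R|-|R\vee Z|)\ge8\rho-\mathrm{cost}(R)\ge8(\rho-\sigma)\ge z(|R|-|Q|).\qquad\square$$

**Lemma 4.2.** *If every short run of price less than $z$ is unsaturated at time $s$, then $h\bigl(\bigcup_{y<z}G_y(s)\bigr)\le1728\rho$.*

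**Proof.** The prices $z/2$ and $z/4$ contribute at most $64\rho$ each. For the others, use Lemma 3.4(b) with $\theta=z/8$, $R=\Pi_s(G_{z/2}(s))$, $\Gamma=64\rho$ and $\Delta=0$. Condition (4) follows from (3) for the run of price $z/2$. These prices contribute at most $25\cdot64\rho$. □

**Lemma 4.3.** *The balls offered in phase $i$ have cover cost $O(c_i\rho)$. If the phase ends, then $z_{i+1}\le2^{-c_i}z_i$.*

**Proof.** Suppose that $z\ge2^{-c_i}z_i$ at some moment of the phase. Each ball of $\Phi$ belongs to the initial $Z$, to the stem of one of the at most $c_i$ short runs with price in $[z,z_i)$, or to a short run of price less than $z$. By (6) and Lemma 4.2,
$$\hat h(\Phi)\le h(\Phi)\le576c_i\rho+192c_i\rho+1728\rho<2500c_i\rho.$$
So the phase cannot end while $z\ge2^{-c_i}z_i$. This also bounds the first offers of the phase. Whenever the phase makes further offers, step 3 has just found that $\hat h(\Phi)\le2500c_i\rho$, and $h(\Phi)\le8\hat h(\Phi)$ by Lemma 3.5. □

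The next lemma is the reason for the long runs. Once its hypothesis holds, a phase whose budget is comparable to $\mathrm{Opt}(t,k)$ is the last one up to time $t$.

**Lemma 4.4.** *Let phase $i$ begin at time $a$, and put $y=z_i/2$. Suppose that a short run of price $y^*\ge y$ had more than $k$ clusters at some time $s^*\le a$.*

(a) *At time $a$, the dual solution $\alpha$ of the long run of price $y$ satisfies $\alpha(P_a)\ge yk-64\rho$.*

(b) *If $t\ge a$ and $\mathrm{Opt}(t,k)\le c_i\rho$, then phase $i$ is still in progress at time $t$.*

**Proof.** The long run of price $y$ is unsaturated at time $a$, by step 3b or because $a=1$. Its partition $Q$ of $P_a$ therefore costs less than $64\rho$, and $\alpha(P_a)\ge y|Q|$. Applying (3) to $Q$ and to the short run at time $s^*$ gives $y^*(k-|Q|)\le64\rho$. Hence $y(k-|Q|)\le64\rho$, which proves (a).

For (b), consider $\Phi$ at any execution of step 3 in this phase up to time $t$. Apart from the initial $Z$, it consists of balls from short runs of price at most $y$. Those of price $y$ or $y/2$ lie in two stems. To the rest we apply Lemma 3.4(b), with $R$ optimal for $(t,k)$ and
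$$\theta=y/4,\qquad\Gamma=256c_i\rho,\qquad\Delta=64\rho.$$
The radii are at most $64\rho\le\Gamma/4$. Condition (4) follows from (a) and from (3) for the long run. Thus
$$\hat h(\Phi)\le h(\Phi)\le576c_i\rho+384\rho+25c_i\rho+256\rho<2500c_i\rho,$$
and the phase does not end. □

## 5. Maintaining the hierarchy

To assign scales to levels we use an offline approximation. Theorem 6 of [4] gives a polynomial time $(3+\delta)$-approximation for the sum of radii with at most $k$ clusters, for any fixed $\delta>0$. With $\delta=1$, the sum of the diameters of its clusters is a value $V$ with $\mathrm{Opt}(t,k)\le V\le8\,\mathrm{Opt}(t,k)$.

**Algorithm INCREMENTAL-HIERARCHY** (parameters $c,\varepsilon$). When $p_t$ arrives:

1. For every $k$ with $(1+\varepsilon)k<t$:
   - (a) Compute $V$, and let the scale of $(t,k)$ be the least power of 2 that is at least $V$.
   - (b) Among the current offers of that scale with at most $(1+\varepsilon)k$ clusters, select the one of least price. Call it $\mathrm{Sel}(t,k)$.
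2. For all other $k$, set $\mathrm{Sel}(t,k)=\emptyset$.
3. For every $k$, let $F(t,k)=\bigcup_{s\le t,\;k'\ge k}\mathrm{Sel}(s,k')$.
4. Output $C(t,k)=\Pi_t\Bigl(\bigcup_{s\le t,\;k'\ge k}F(s,k')^*\Bigr)$.

Step 1b is well defined: the top offer qualifies by Lemma 4.1, while offers of sufficiently low price have $t$ clusters. The partition $C(t,k)$ is at least as coarse as that of $\mathrm{Sel}(t,k)$. The union in step 4 grows when $t$ increases or $k$ decreases. So the output is an incremental hierarchy with slack $\varepsilon$. For $k\ge t$ it consists of singletons.

Fewer than $t$ scales are consulted at time $t$, and each can be simulated from $p_1$. The number of prices that matter at such a scale is logarithmic in $t$ and in the aspect ratio of $P_t$, that is, its largest distance divided by its smallest. The running time is therefore polynomial in $t$ and the logarithm of the aspect ratio.

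### 5.1. Analysis

Fix $t$ and $k<t$, and let $L=\mathrm{Opt}(t,k)$. From now on we consider only offers made by time $t$. By Lemma 3.5,
$$\mathrm{cost}(C(t,k))\le104\,h(F(t,k)).\tag{7}$$
Call the offers $\mathrm{Sel}(s,k')$ with $s\le t$ and $k'\ge k$ *inherited*. Since $\mathrm{Opt}(s,k')\le L$, their scales satisfy $\rho<16L$. We consider only the finitely many scales that have an inherited offer. Applying Lemma 3.4(a) to an optimal partition shows that
$$\text{the balls of price at most }L/k,\text{ from all scales together, have cover cost at most }21L.\tag{8}$$

For a scale $\rho$, let $b\le t$ be the first time at which $z$ is at most the price of some inherited offer of this scale selected by then. If there is no such time, let $b=t+1$. A phase is *active* if it makes offers at some time in $[b,t]$.

**Lemma 5.1.** *At each scale $\rho$ the following hold.*

(a) *The inherited offers selected before time $b$ have cover cost $O(\rho)$ in total.*

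(b) *Every active phase except possibly the first satisfies the hypothesis of Lemma 4.4. If $\varepsilon>0$, its starting price is less than $32L/(\varepsilon k)$.*

(c) *At most two active phases have $c_i\ge L/\rho$.*

**Proof.** For (a), assume $b>1$. By the choice of $b$, these offers have prices less than the value of $z$ at time $b-1$. As $z$ never increases, none of them was a top offer. Lemma 4.2, applied at time $b-1$, covers them all.

For (b), take an inherited offer $\mathrm{Sel}(s^*,k')$ with $s^*\le b$ whose price $z^*$ is at least the value of $z$ at time $b$. The cheaper offer $G_{z^*/2}(s^*)$ was passed over, so it has more than $(1+\varepsilon)k'\ge k$ clusters. Every active phase but the first begins after $b$, with starting price at most $z^*$. This is the hypothesis of Lemma 4.4, with $y^*=z^*/2$.

Moreover $\mathrm{Opt}(s^*,k')\le\rho$, so (3) gives $y^*(1+\varepsilon)k'<\rho+y^*k'$. If $\varepsilon>0$, then $z^*<2\rho/(\varepsilon k')<32L/(\varepsilon k)$.

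Part (c) follows from (b) and Lemma 4.4(b). □

**Lemma 5.2.** *Let $g\le c$ be a positive integer. The following have cover cost $O(gL)$ in total:*

1. *the inherited offers selected before time $b$, at all scales;*
2. *the offers of the active phases with $c_i\le g$, at scales $\rho\ge L/g$;*
3. *the offers of the phases $i\le g$, at scales $\rho<L/g$.*

**Proof.** The first kind costs $O(\rho)$ per scale, and hence $O(L)$ in all.

For the second kind, note that $L/\rho\le g\le c$. A phase with $c_i<L/\rho$ therefore has $i=c_i$. By Lemma 4.3, these phases together cost $O((L/\rho)^2\rho)$. By Lemma 5.1(c), at most two other phases are active, and those with $c_i\le g$ cost $O(g\rho)$ each. Summing $O(L^2/\rho+g\rho)$ over the powers of 2 in $[L/g,16L)$ gives $O(gL)$.

The third kind costs $O(g^2\rho)$ per scale, which also sums to $O(gL)$. □

**Theorem 5.1.** *With $c=\infty$ and $\varepsilon=0$, the algorithm maintains an incremental hierarchy with $|C(t,k)|\le k$ and*
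$$\mathrm{cost}(C(t,k))=O(\sqrt{\log 2k})\cdot\mathrm{Opt}(t,k)$$
*for all $t$ and $k$, in every metric space.*

**Proof.** Let $g$ be the least positive integer with $g(g+1)/2\ge\log(64k)$. By Lemma 4.3, every phase $i>g$ has starting price at most
$$4\rho\cdot2^{-g(g+1)/2}<L/k.$$
These phases are covered by (8). The rest of $F(t,k)$ is covered by Lemma 5.2. So $h(F(t,k))=O(gL)$, and (7) completes the proof. □

### 5.2. Extra clusters

With slack, the prices that matter lie in a range whose logarithmic length does not depend on $k$.

**Theorem 5.2.** *Let $0<\varepsilon\le1$ and $c=\lceil\sqrt{\log(32/\varepsilon)}\,\rceil$. The algorithm maintains an incremental hierarchy with slack $\varepsilon$ and ratio $O(\sqrt{\log(2/\varepsilon)})$ at all $(t,k)$, in every metric space.*

**Proof.** Apply Lemma 5.2 with $g=c$, and use (8). What remains are the active phases $i>c$ with starting price above $L/k$, at scales $\rho<L/c$.

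At one scale, all of these except possibly the first have starting prices below $32L/(\varepsilon k)$, by Lemma 5.1(b). Consecutive starting prices fall by a factor of at least $2^c$. So there are at most $2+\log(32/\varepsilon)/c=O(c)$ such phases, each of cover cost $O(c\rho)$. Summing $O(c^2\rho)$ over $\rho<L/c$ gives $O(cL)$. Now apply (7). □

### 5.3. Doubling metrics

A metric has doubling dimension at most $D$ if every set of diameter $u$ can be covered by at most $2^D$ sets of diameter at most $u/2$. In such a space, a dual solution gives information about sets larger than its cap.

**Theorem 5.3.** *Suppose the metric has doubling dimension at most $D$, where $D\ge1$ is given. With $c=\lceil\sqrt D\,\rceil$ and $\varepsilon=0$, the algorithm has ratio $O(\sqrt D)$ at all $(t,k)$.*

**Proof.** By Lemma 5.2 with $g=c$, it remains to bound the active phases $i>c$ at scales $\rho<L/c$. The first active phase at each such scale costs $O(c\rho)$, which sums to $O(L)$. Call the other remaining phases *late*. Put $\Gamma=1024L$. All balls at these scales have radius at most $256c\rho<\Gamma/4$.

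Consider a scale $\rho$ with a late phase. Let $y$ and $\alpha$ be given by Lemma 4.4(a) for the earliest one. Its long runs have cap $\gamma=256c\rho\ge y$. A set $U$ of diameter at most $\Gamma$ can be covered by at most
$$M=2^{D\lceil\log(\Gamma/\gamma)\rceil}$$
sets of diameter at most $\gamma$. If $\operatorname{diam}U>\gamma$, then (1) gives $\alpha(U)\le M(\gamma+y)\le2M\operatorname{diam}U$. Otherwise (1) applies directly. In both cases $\alpha(U)\le2M\operatorname{diam}U+y$. Hence every partition $Q$ of $P_t$ with diameters at most $\Gamma$ satisfies
$$yk-64\rho\le\alpha(P_a)\le2M\,\mathrm{cost}(Q)+y|Q|.$$
So (4) holds for an optimal partition $R$, with $\theta_\rho=y/(8M)$ and $\Delta=32L$.

The choices of $R$, $\Gamma$ and $\Delta$ do not depend on $\rho$. Let $\theta$ be the largest $\theta_\rho$. A single application of Lemma 3.4(b) shows that the balls of price at most $\theta$, from all scales $\rho<L/c$, have cover cost $O(L)$.

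At scale $\rho$, the starting prices of the late phases begin at $2y$ and fall by a factor of at least $2^c$ each time. At most $1+\log(16M)/c$ of them exceed $\theta_\rho$. Since $\log M\le D\log(8L/(c\rho))$, these phases cost
$$O\Bigl(c\rho+D\rho\log\frac{8L}{c\rho}\Bigr).$$
The sum over $\rho<L/c$ is $O(L+DL/c)=O(\sqrt D\,L)$. Now apply (7). □

By Section 2, the orders of growth in Theorems 5.1–5.3 are optimal. Since $\mathbb R^d$ has doubling dimension $O(d)$, the best ratio in $d$-dimensional Euclidean space is $\Theta(\sqrt d)$.

Our constants are large, and we have made no effort to reduce them. It would be interesting to know whether the first $K$ levels can be maintained with these guarantees while storing only about $K$ points. Another question concerns the $\ell_p$ norm of the cluster diameters. The price of an incremental hierarchy is $\Theta(\sqrt{\log k})$ for $p=1$ and constant for $p=\infty$, and we do not know its order in between.
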